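# Nonlinear Generative Flows for Multiscale Data: Beyond the Logarithmic Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data whose smallest variance relative to the noise is $\lambda^\star$, scale-adaptive interpolation schedules give a generative ODE with Lipschitz constant $\frac12|\log\lambda^\star|$. We ask whether any drift can do better. None can if the drift is linear or the sampling is exact. The answer changes once an arbitrarily small total variation error is allowed. If the ODE may use unresolved modes of the noise, we determine the optimal constant exactly. It equals $\frac12|\log\lambda^\star|$ only for $\lambda^\star\ge e^{-2}$, and it increases to $\pi/2$ as $\lambda^\star\to0$. Every target with a density that is more log-concave than the noise has optimal constant at most $\pi/\sqrt2$. We quantify how many extra modes are needed. With no extra modes, we determine the optimal constant between two Matérn fields in every Sobolev norm, up to a bounded term. In the Cameron–Martin norm of the data, suitably scaled white noise reaches a Matérn field with a Lipschitz constant independent of the resolution.

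## 1. Introduction

### 1.1. Context

Flow matching and stochastic interpolants [1, 17] produce samples by integrating an ODE from Gaussian noise. The Lipschitz constant of the drift is a standard measure of how well conditioned this ODE is. Chen and Vanden-Eijnden [7] use it to design generative models for fields whose spectra span many decades. Suppose noise and data are Gaussian with commuting covariances $C_0,C_1$, and the eigenvalues of $C_1C_0^{-1}$ lie in $(0,1]$ with minimum $\lambda^\star$. Their Proposition 5.1 gives a schedule whose drift has Lipschitz constant
$$\ell^\star:=\tfrac12|\log\lambda^\star| .$$
For Matérn data and white noise, $\ell^\star$ grows like the logarithm of the resolution $N$.

This value looks unimprovable. A drift with Lipschitz constant $L$ shrinks no distance by more than a factor $e^{L}$, and the finest mode has to shrink by $e^{\ell^\star}$. We ask:

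*Is $\ell^\star$ the smallest Lipschitz constant of any generative ODE from this noise to this data?*

The argument just given has a gap. A flow can shrink the standard deviation of a mode without shrinking distances, and in high dimension this can remove the logarithm altogether.

### 1.2. This work

The results are as follows.

- **The optimal constant in function space** (Section 3). When unresolved noise modes are available, the optimal Lipschitz constant for a Gaussian target is $\min\{|w|:w\in\mathbb C,\ \operatorname{Re}e^w=\sqrt{\lambda^\star}\}$, which is less than $\pi/2$. For a general target with a density we determine it up to an additive $\pi/\sqrt2$.

- **Finitely many unresolved modes** (Section 4). For Matérn data and white noise, $M$ times as many variables reduce the optimal constant to order $M^{-1}\log N$, up to an additive $O(\log\log N)$. Running the ODE at resolution $N^{1+\varepsilon}$ makes it bounded.

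- **Fixed resolution and the choice of noise** (Section 5). With no extra variables, the largest logarithmic contraction can be replaced by a multiple of the root mean square over modes, plus a term that is at most doubly logarithmic. This gives the optimal constant between Matérn fields in each Sobolev norm, up to $O(1)$.

### 1.3. Related work

#### 1.3.1. Optimal schedules

Chen, Vanden-Eijnden and Xu [8] derive the schedule of [7] by minimizing an averaged squared Lipschitz constant over scalar schedules. Becker et al. [2, Appendix K.4] show that $\ell^\star$ is the optimal worst-case value among schedules for Gaussian targets. Claustre et al. [9] compare Gaussian variance paths under related criteria, and Tsimpos et al. [20] optimize the time parametrization of a given transport. For Gaussian targets these works lead to linear drifts. We optimize over all drifts.

#### 1.3.2. Bi-Lipschitz and augmented flows

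Volume and concentration obstructions for Lipschitz generators appear in [21] and [19], and our Lemma A.1 is a version of those arguments. Padding with zeros or with Gaussian variables is studied in [11, 12, 14].

The closest positive result that we know is due to Lee, Pabbaraju, Sevekari and Risteski [15]. For $p\propto e^{-V}$ with $\mathrm I\preceq\nabla^2V\preceq\kappa\mathrm I$, they approximate $p\otimes\mathsf N(0,\mathrm I_d)$ in Wasserstein distance by coupling networks of distortion $\kappa^{O(1)}$. Proposition 3.2 gives a bi-Lipschitz constant below $10$ for every $\kappa$. It uses more padding, matches only the marginal $p$, and imposes no architecture.

#### 1.3.3. Techniques

A function whose variance is far below its mean squared gradient is called superconcentrated [6], and this is the mechanism behind our upper bounds. Reading a vector from phases at several frequencies is the idea of phase estimation [13]. The subspaces of Lemma C.1 are those of Kashin representations [18]. Section 5 combines Bennett's device of computing and uncomputing [3] with a cyclic shift that returns a catalyst unchanged, as in [16].

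## 2. Preliminaries and a Motivating Example

### 2.1. Lipschitz flows

We write $\gamma_n=\mathsf N(0,\mathrm I_n)$ and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes universal constants that may change from line to line.

Until Section 5.2 we use coordinates in which the noise is standard. Lipschitz constants then refer to the Cameron–Martin norm of the noise, as in [7, Section 3.2]. For white noise this is the $L^2$ norm.

**Definition 2.1.** For $L>0$, an *$L$-flow* on $\mathbb R^n$ is the time-one map $\Phi$ of $\dot X_t=b_t(X_t)$, where $b$ is Borel, $\sup_t|b_t(0)|<\infty$, and every $b_t$ is globally $L$-Lipschitz. Its *output* is the law of the first $d$ coordinates of $\Phi(X_0)$ with $X_0\sim\gamma_n$.

For a target $\mu$ on $\mathbb R^d$ and $n\ge d$, let $\mathsf L_n(\mu,\delta)$ be the infimum of the $L$ for which some $L$-flow on $\mathbb R^n$ has output within total variation distance $\delta$ of $\mu$. Set
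$$\mathsf L(\mu)=\sup_{\delta>0}\ \inf_{n\ge d}\ \mathsf L_n(\mu,\delta).$$

The last $n-d$ coordinates are unresolved modes, or extra noise channels, and are discarded at the end. The following rules are elementary.

- **(F1)** An $L$-flow is $e^L$-Lipschitz. Its inverse, and its conjugates by scalar dilations, are $L$-flows.
- **(F2)** The composition of an $L$-flow and an $L'$-flow is an $(L+L')$-flow. A product of $L$-flows on orthogonal blocks is an $L$-flow.
- **(F3)** A rotation is a $\pi$-flow. A diagonal map with entries in $[e^{-L},e^L]$ is an $L$-flow.
- **(F4)** If $F$ is $K$-Lipschitz, the shear $(w,x)\mapsto(w+F(x),x)$ is a $K$-flow. For $K\ge1$ it is also a $(1+2\log K)$-flow: dilate $x$ by $K$, shear, and undo the dilation.

Our Gaussian target is $\mu_\lambda=\mathsf N(0,\operatorname{diag}(\lambda_j))$ with $0<\lambda^\star=\lambda_1\le\dots\le\lambda_d\le1$. Put
$$\ell_j=\tfrac12|\log\lambda_j|,\qquad \|\ell\|_q=\Big(\frac1d\sum_j\ell_j^q\Big)^{1/q}.$$

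**Proposition 2.2.** *Let $X_0$ be a centered Gaussian vector whose covariance has smallest eigenvalue $\sigma_0^2>0$. Let $\Phi$ be an $L$-flow and $e$ a unit vector. If $\langle e,\Phi(X_0)\rangle$ is Gaussian with variance $\sigma^2$, then $L\ge\log(\sigma_0/\sigma)$. In particular, $\mathsf L_n(\mu_\lambda,0)=\ell^\star$ for every $n\ge d$.*

The proof is in Appendix A. Affine drifts have Gaussian outputs, so they need $L\ge\ell^\star-C$ even at error $\delta=1/2$. For nonlinear drifts, the proof uses only the far tails of the output, which total variation does not control.

### 2.2. Motivating example: a quarter turn erases a mode

**Example 2.3.** Fix $\varepsilon\in(0,1)$. Round the corners of an odd triangle wave with amplitude $\varepsilon$ and slopes $\pm1$. This gives a smooth, odd, periodic function $\phi$ with $|\phi|\le\varepsilon$, $|\phi'|\le1$ and $\int\phi'^2\,d\gamma_1\ge1-\varepsilon$. For $m\ge\|\phi''\|_\infty^2/\varepsilon^2$, the function $f(x)=m^{-1/2}\sum_{i\le m}\phi(x_i)$ satisfies
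$$|\nabla f|\le1,\qquad\|\nabla^2f\|\le\varepsilon,\qquad\int f^2\,d\gamma_m\le\varepsilon^2,\qquad\int(1-|\nabla f|^2)\,d\gamma_m\le\varepsilon. \tag{2.1}$$

Near a typical point, $f$ looks like a linear coordinate, yet its value is almost zero. Let $y$ be another noise coordinate and consider
$$\dot y=\tfrac\pi2f(x),\qquad\dot x=-\tfrac\pi2\,y\,\nabla f(x).$$
The pair $(y,f(x))$ makes approximately a quarter turn, so $y$ ends near zero. Along typical trajectories the flow is nearly an isometry. Appendix B makes this precise.

## 3. Optimal Drift Regularity: Gaussian and General Target Measures

### 3.1. Gaussian target measures

For $\lambda\in(0,1]$ define
$$\Theta(\lambda)=\min\{|w|:\ w\in\mathbb C,\ \operatorname{Re}e^w=\sqrt\lambda\}.$$

**Proposition 3.1.** *We have $\mathsf L(\mu_\lambda)=\Theta(\lambda^\star)$. Moreover:*

1. *$\Theta(\lambda^\star)=\ell^\star$ if and only if $\lambda^\star\ge e^{-2}$;*
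2. *$\Theta(\lambda^\star)\le\arccos\sqrt{\lambda^\star}<\pi/2$, and $\Theta(\lambda^\star)\to\pi/2$ as $\lambda^\star\to0$.*

The proof is in Appendix B. The real part of $w$ is a contraction rate. The imaginary part is a rate of rotation into the coordinate $f$ of Example 2.3. In the $128\times128$ Matérn example of [7, Appendix E], $\ell^\star\approx13.48$, whereas $\Theta(\lambda^\star)<1.571$.

### 3.2. General target measures

Let $K(\mu)$ be the infimum of the $K\ge1$ such that $\mu$ is a weak limit of $K$-Lipschitz images of standard Gaussians of arbitrary dimension. These maps need not be invertible.

**Proposition 3.2.** *For every $\mu$ with a density on $\mathbb R^d$,*
$$\log K(\mu)\le\mathsf L(\mu)\le\log K(\mu)+\pi/\sqrt2 .$$
*In particular, $\mathsf L(\mu)\le\pi/\sqrt2$ whenever $d\mu/d\gamma_d$ is log-concave.*

The proof is in Appendix B. Thus any amount of contraction has a bounded cost. The last statement covers a Gaussian conditioned on a convex body, which no Lipschitz flow reaches exactly.

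**Remark 3.3.** Output coordinates are $e^L$-Lipschitz functions of a Gaussian vector, so they are uniformly sub-Gaussian. As $\delta\to0$ with $L$ bounded, all their moments converge. This includes the spectra and flatness used as diagnostics in [7].

## 4. Drift Regularity with Finitely Many Unresolved Modes

### 4.1. Extracting narrow coordinates

Example 2.3 uses polynomially many variables in $1/\varepsilon$ for each erased mode. The next result needs only logarithmically many. It also makes the narrow coordinates nearly independent of all the others, which is essential in Section 5.

**Proposition 4.1.** *There is a universal $C_*$ with the following property. Let $k,J\ge1$ be integers, let $h,R\ge2$, and suppose*
$$(hR)^{-J}\le\varepsilon\le1,\qquad n\ge C_*R^2Jk .$$
*Then there are a $C\log(hJ)$-flow $E$ on $\mathbb R^n$ and a law $\varrho$ on $\mathbb R^{n-k}$ such that*
$$\mathrm{TV}\big(E_\#\gamma_n,\ \mathsf N(0,\varepsilon^2\mathrm I_k)\otimes\varrho\big)\le C\log(2/\varepsilon)\,e^{-k}.$$

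The proof is in Appendix C. The flow imprints periodic ripples of $J$ different wavelengths on the densities of $J$ blocks of coordinates. It then translates each block by a copy of the first $k$ coordinates $w$. The phases of the ripples determine $w$ to high precision, through a map with a universal Lipschitz constant. Subtracting this estimate leaves a narrow residual, and a conditional stochastic interpolant makes the residual Gaussian.

### 4.2. Trading modes for regularity

**Proposition 4.2.** *Let $M=n/d\ge1$ and $C(1+\ell^\star)e^{-d}\le\delta\le1/2$. Then*
$$\frac{\|\ell\|_1}{2M-1}-3\ \le\ \mathsf L_n(\mu_\lambda,\delta)\ \le\ C\left[\frac{\ell^\star}M+\log\Big(2+\frac{\ell^\star}{\log2M}\Big)\right].$$
*The upper bound also holds for every target $(F_\#\gamma_d)*\mathsf N(0,\lambda^\star\mathrm I_d)$ with $F:\mathbb R^d\to\mathbb R^d$ 1-Lipschitz.*

The proof is in Appendix D. For Matérn data of smoothness $s>0$ and white noise, both $\ell^\star$ and $\|\ell\|_1$ equal $s\log N+O(1)$. There are three consequences.

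- For $M=1$, the schedule of [7] is optimal among all drifts up to an additive constant.
- For $M\le\log N/\log\log N$, the optimal constant has order $M^{-1}\log N$.
- For $M\ge N^\varepsilon$ with $\varepsilon>0$ fixed, it is bounded uniformly in $N$.

## 5. Drift Regularity at Fixed Resolution and the Choice of Noise

### 5.1. General Gaussian spectra

We now take $n=d$, so nothing is discarded.

**Proposition 5.1.** *Suppose $\ell^\star\le d^{1/4}$, and let $a\ge1$ satisfy $\ell_j\le a\log(ed/j)$ for all $j$. If $Cd^2e^{-\sqrt d}\le\delta\le1/2$, then*
$$\|\ell\|_1-3\ \le\ \mathsf L_d(\mu_\lambda,\delta)\ \le\ C\,(1+\|\ell\|_2+\log a).$$

The proof is in Appendix D. One can always take $a=\max(1,\ell^\star)$. For $\lambda_j=(j/d)^{2a}$ with $a\geq1$ fixed, the upper bound is $Ca$, while exact sampling costs $a\log d$.

The flow borrows the modes that need little contraction. It extracts from them a chain of coordinates with geometrically decreasing widths. A mode that must become narrow takes the last coordinate of the chain, and every other coordinate moves down one place. The chain keeps its law, so the extraction can be undone.

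### 5.2. Example: Matérn fields

Consider real fields on $\mathbb T^D$ with Fourier modes $|\mathbf m|_\infty\le N$, so that $d=(2N+1)^D$. Take
$$C_1=(1-\Delta)^{-s_1},\qquad C_0=N^{2(p+s_0-s_1)}(1-\Delta)^{-s_0}.$$
At the grid scale, the ratio of noise amplitude to data amplitude is then of order $N^p$. We measure Lipschitz constants in the norm $\|(1-\Delta)^{r/2}\cdot\|_{L^2}$ of $H^r$, and write $s\vee r=\max(s,r)$.

**Proposition 5.2.** *Fix $D$ and $s_0,s_1,r,p\in\mathbb R$, and let $Cd^2e^{-\sqrt d}\le\delta\le1/2$. The infimum of the $L$ for which an $L$-flow on these modes carries $\mathsf N(0,C_0)$ to within $\delta$ of $\mathsf N(0,C_1)$ is*
$$\max\big\{|p|,\ |p+(s_0\vee r)-(s_1\vee r)|\big\}\log N+O(1).$$
*The last term is bounded uniformly in $N$ and $\delta$.*

The proof is in Appendix D. Two choices of norm are of particular interest.

- **Case 1: $r=s_1>s_0$.** This is the Cameron–Martin norm of the data, which measures each mode relative to its amplitude in the data. At $p=0$ the optimal constant is bounded, even for white noise. Exact or affine flows need $(s_1-s_0)\log N-O(1)$, by Proposition 2.2 applied to the inverse flow.

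- **Case 2: $r=s_0$.** This is the Cameron–Martin norm of the noise. Rougher noise ($s_0<s_1$) costs at least $\frac12(s_1-s_0)\log N-O(1)$ for every $p$. Smoother noise ($s_0>s_1$) has bounded cost at $p=0$.

The analysis in [7] favors rougher noise for interpolant drifts with fixed covariances. Case 2 shows that the ordering is reversed in this norm when the drift is unrestricted and the noise amplitude may depend on $N$.

## 6. Conclusions

The value $\frac12|\log\lambda^\star|$ is optimal for exact sampling. Up to an additive constant, it is also optimal for Matérn data and white noise on a fixed grid in $L^2$. With unresolved modes the sharp value is $\Theta(\lambda^\star)<\pi/2$. On a fixed grid, the logarithm disappears in sufficiently strong Sobolev norms.

These are results about the Lipschitz criterion. The drifts have large higher derivatives and do not come from the usual linear interpolant. We do not claim that they are easy to learn, or that they speed up high-order integrators. We also do not know whether the second term in the upper bound of Proposition 4.2 is sharp, or whether $\|\ell\|_2$ can be replaced by $\|\ell\|_1$ in Proposition 5.1.

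## Appendix A. Proofs of the Elementary Lower Bounds

### A.1. Proof of Proposition 2.2

By (F1), $\Phi$ maps the ball of radius $e^{-L}$ around $\Phi^{-1}(se)$ into the unit ball around $se$. Also $|\Phi^{-1}(se)|\le|\Phi^{-1}(0)|+e^Ls$. Hence, as $s\to\infty$,
$$\mathbb P\big(\langle e,\Phi(X_0)\rangle\ge s-1\big)\ge\exp\Big(-\frac{e^{2L}s^2}{2\sigma_0^2}-O(s)\Big).$$
The left side is at most $\exp(-s^2/(2\sigma^2)+O(s))$, so $e^L\ge\sigma_0/\sigma$. The matching bound $\mathsf L_n(\mu_\lambda,0)\le\ell^\star$ is (F3). ∎

### A.2. Volume and concentration

**Lemma A.1.**

1. *With $M=n/d$, we have $\mathsf L_n(\mu_\lambda,1/2)\ge\|\ell\|_1/(2M-1)-3$.*
2. *Let $\nu_0,\nu_1$ be nondegenerate centered Gaussians on $\mathbb R^d$. Let $g_i$ and $t_i$ be the mean and the maximum of the logarithms of the principal standard deviations of $\nu_i$. If an $L$-flow carries $\nu_0$ to within $1/2$ of $\nu_1$, then $L\ge\max(|g_1-g_0|,|t_1-t_0|)-3$.*

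*Proof.* (1) Write $\Phi(X_0)=(Y,Z)\in\mathbb R^d\times\mathbb R^{n-d}$. Its density is at most $(2\pi)^{-n/2}e^{nL}$. By the Gaussian Poincaré inequality, each coordinate of $Z$ has variance at most $e^{2L}$. Markov's inequality shows that the event
$$\sum_jY_j^2/\lambda_j\le8d,\qquad|Z-\mathbb EZ|^2\le8e^{2L}(n-d)$$
has probability at least $1-\frac18-\frac12-\frac18=\frac14$. A ball of radius $\sqrt{8k}$ in $\mathbb R^k$ has volume at most $(16\pi e)^{k/2}$. Therefore
$$\tfrac14\le(8e)^{n/2}\exp\big((2n-d)L-d\|\ell\|_1\big),$$
which gives the claim.

(2) The same computation with $n=d$ and source $\nu_0$ gives $L\ge g_0-g_1-3$.

The component of $\Phi(X_0)$ along the widest axis of $\nu_1$ has variance at most $e^{2(L+t_0)}$. It therefore lies in an interval of length $4e^{L+t_0}$ with probability at least $3/4$. Under $\nu_1$ that interval has probability at least $1/4$. Hence $4e^{L+t_0-t_1}/\sqrt{2\pi}\ge1/4$, and $L\ge t_1-t_0-2$.

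Bijections preserve total variation, so the same bounds for $\Phi^{-1}$ give the opposite signs. ∎

## Appendix B. Proofs for Gaussian and General Target Measures

### B.1. Gaussian padding simulates zero padding

**Lemma B.1.** *Let $v=(v',v'')$ be an $L$-Lipschitz vector field on $\mathbb R^q\times\mathbb R^d$, with time-one map $(\Psi',\Psi'')$. For $\varepsilon\in(0,1)$ there is an $(L+\sqrt\varepsilon)$-flow on $\mathbb R^q\times\mathbb R^{dm}$, with $m=m(\varepsilon)$, such that the following holds. Started from a standard Gaussian $(y_0,x_0)$, its first component converges in probability to $\Psi'(y_0,0)$ as $\varepsilon\to0$.*

*Proof.* Take $f$ as in (2.1). Write $x=(x^1,\dots,x^d)$ with $x^j\in\mathbb R^m$, and set $Z=(y,f(x^1),\dots,f(x^d))$. This is a 1-Lipschitz function of $(y,x)$. Let $\chi$ truncate a real number to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$, and define
$$\dot y=v'(Z),\qquad\dot x^j=\chi\big(v_j''(Z)\big)\,\nabla f(x^j).$$

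**Lipschitz constant.** With the vectors $\nabla f(x^j)$ frozen, the drift is $L$-Lipschitz, because $|\nabla f|\le1$. The variation of these vectors adds at most $\varepsilon^{-1/2}\cdot\varepsilon$.

**Convergence.** We have $|\dot Z|\le|v(Z)|$, so $\sup_t|v(Z_t)|\le e^L|v(Z_0)|$. By (2.1), $Z_0\to(y_0,0)$ in probability. Thus the truncation is inactive with probability tending to one. On that event,
$$|\dot Z_t-v(Z_t)|\le|v(Z_t)|\,\max_j\big(1-|\nabla f(x_t^j)|^2\big).$$
Since $|\dot x^j|\le\varepsilon^{-1/2}$, we have $|\nabla f(x^j_t)-\nabla f(x^j_0)|\le\sqrt\varepsilon$. By (2.1), the right side above tends to zero in probability, uniformly in $t$. Grönwall's inequality finishes the proof. ∎

**Lemma B.2.** *If $\mu$ has a density and is a weak limit of outputs $\mu_i$ of $L$-flows, then $\mathsf L(\mu)\le L$.*

*Proof.* Append $d$ fresh noise coordinates $z$ and add $\tau z$ to the output. By (F2) and (F4), this is an $(L+\tau)$-flow with output $\mu_i*\mathsf N(0,\tau^2\mathrm I)$. These densities converge pointwise, hence in $L^1$, to the density of $\mu*\mathsf N(0,\tau^2\mathrm I)$. The latter converges in $L^1$ to the density of $\mu$ as $\tau\to0$. ∎

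### B.2. Proof of Proposition 3.1

Write $\sigma=\sqrt{\lambda^\star}$.

**Step 1: properties of $\Theta$.** Taking $w=i\arccos\sigma$ gives the bound in (2). For $L<\pi/2$,
$$c_L:=\min_{|w|\le L}\operatorname{Re}e^w\ge e^{-L}\cos L>0,$$
and this gives the limit in (2).

A minimizer has the form $w=-\ell^\star+c+i\theta$, with $|\theta|<\pi/2$ and $c=-\log\cos\theta$. For such $w$,
$$|w|^2-(\ell^\star)^2=\theta^2-2\ell^\star c+c^2 .$$
If $\ell^\star>1$, this is negative for small $\theta\neq0$. If $\ell^\star\le1$, it is nonnegative, because $\theta^2\ge2(1-\cos\theta)=2(1-e^{-c})\ge2c-c^2$. This proves (1).

**Step 2: upper bound.** Let $w$ be a minimizer. By continuity along the segment $[0,w]$, there are $w_j$ with $|w_j|\le\Theta(\lambda^\star)$ and $\operatorname{Re}e^{w_j}=\sqrt{\lambda_j}$. Identify $\mathbb R^d\times\mathbb R^d$ with $\mathbb C^d$, and let $v$ multiply the $j$th coordinate by $w_j$. Then $v$ is $\Theta(\lambda^\star)$-Lipschitz and $\Psi'(y,0)_j=\sqrt{\lambda_j}\,y_j$. Apply Lemmas B.1 and B.2.

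**Step 3: lower bound.** Suppose $\mathsf L(\mu_\lambda)<L<\pi/2$. For any $\delta>0$, take an $L$-flow with error at most $\delta$, and let $\Phi_t$ be its time-$t$ map. For $x\in\mathbb R^n$ and $s>0$ put
$$\Delta_t=\Phi_t(x+se_1)-\Phi_t(x),\qquad\zeta_t=\langle e_1,\Delta_t\rangle+i\,\big|\Delta_t-\langle e_1,\Delta_t\rangle e_1\big| .$$
Then $\zeta_0=s$ and $|\zeta_t|=|\Delta_t|>0$. Almost everywhere, $|\dot\zeta_t|\le|\dot\Delta_t|\le L|\zeta_t|$. So $\zeta_1=se^w$ with $|w|\le L$, and
$$\langle e_1,\Phi_1(x+se_1)-\Phi_1(x)\rangle\ge c_Ls .$$

Hence the set $\{|\langle e_1,\Phi_1\rangle|\le\sigma\}$ meets each line parallel to $e_1$ in an interval of length at most $2\sigma/c_L$. Among intervals of a given length, the centered one has the largest Gaussian measure. Therefore
$$\gamma_1([-1,1])-\delta\le\gamma_1([-\sigma/c_L,\sigma/c_L]).$$
Letting $\delta\to0$ gives $c_L\le\sigma$. By continuity, some $w$ with $|w|\le L$ has $\operatorname{Re}e^w=\sigma$. Thus $L\ge\Theta(\lambda^\star)$. ∎

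### B.3. Proof of Proposition 3.2

The lower bound follows from (F1).

For the upper bound, let $F:\mathbb R^k\to\mathbb R^d$ be 1-Lipschitz. Apply Lemma B.1 with Gaussian variables $(y,z)\in\mathbb R^d\times\mathbb R^k$, zero-padded variables $u\in\mathbb R^d$, and the field
$$\dot y=\tfrac\pi2\big(u+F(z)\big),\qquad\dot z=0,\qquad\dot u=-\tfrac\pi2y .$$
This field is $\pi/\sqrt2$-Lipschitz. The pair $(y,u+F(z))$ makes a quarter turn, so $u_0=0$ gives $y_1=F(z)$. A further dilation by $K\ge1$ costs $\log K$. Lemma B.2 and a diagonal argument give the upper bound.

Finally, Caffarelli's contraction theorem [5] states that a probability measure with log-concave density relative to $\gamma_d$ is a 1-Lipschitz image of $\gamma_d$. For such a measure $K(\mu)=1$. ∎

## Appendix C. Proof of the Extraction Result

Scalar functions act on vectors coordinatewise.

### C.1. Preliminary estimates

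We use the following bound for random vectors $Y\in\mathbb R^k$:
$$\mathbb Ee^{\langle\theta,Y\rangle}\le e^{\Lambda|\theta|^2/2}\ \text{ for all }\theta\quad\Longrightarrow\quad\mathbb P\big(|Y|>6\sqrt{\Lambda k}\big)\le e^{-k}. \tag{C.1}$$
It follows from a union bound over a $1/2$-net of the sphere with at most $5^k$ points.

The hypothesis of (C.1) holds for $Y=\nabla V(w)$ when $w$ has density proportional to $e^{-V}$ and $\nabla^2V\preceq\Lambda\mathrm I$. Indeed,
$$1=\mathbb Ee^{V(w)-V(w-\theta)}\ge\mathbb Ee^{\langle\theta,\nabla V(w)\rangle-\Lambda|\theta|^2/2}.$$

**Lemma C.1 (a spread subspace).** *For each $\eta\in(0,1)$ there is $\kappa\in(0,1)$ such that, whenever $1\le k\le\kappa^2m$, some isometry $U:\mathbb R^k\to\mathbb R^m$ has the following property. Let $\xi\in\mathbb R^m$ have i.i.d. coordinates, and let $g:\mathbb R\to[-1,1]$ be $\omega$-Lipschitz. Then, with probability at least $1-2e^{-k}$,*
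$$\big\|U^\top\operatorname{diag}(g(\xi+v))\,U-\mathbb Eg(\xi_1)\,\mathrm I\big\|\le\eta\quad\text{for all }|v|\le\kappa\sqrt m/\omega. \tag{C.2}$$

*Proof.* An $s\times k$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt k+t$. For $s\ge k$, its least singular value is at least $\sqrt s-\sqrt k-t$. Each bound fails with probability at most $e^{-t^2/2}$ [10, Theorem II.13].

Apply these bounds with $t=\sqrt{\eta m}/24$ to an $m\times k$ Gaussian matrix $G$ and to its submatrices with at most $\tau m$ rows. There are at most $(e/\tau)^{\tau m}$ such submatrices. Choose $\tau$ small and then $\kappa$ small, depending on $\eta$. With positive probability, $U=G(G^\top G)^{-1/2}$ satisfies
$$\sum_{i\in S}(Uu)_i^2\le\eta/16\qquad\text{whenever }|u|=1,\ |S|\le\tau m. \tag{C.3}$$
Fix such a $U$.

For a unit vector $u$, consider $\sum_i(Uu)_i^2\,(g(\xi_i)-\mathbb Eg(\xi_1))$. By (C.3), the indices with $(Uu)_i^2>1/(\tau m)$ contribute at most $\eta/8$ in absolute value. Over the other indices $\sum(Uu)_i^4\le1/(\tau m)$. By Hoeffding's inequality, their contribution exceeds $\eta/8$ in absolute value with probability at most $2e^{-\eta^2\tau m/128}$. A $1/4$-net with at most $9^k$ points now bounds the norm in (C.2) at $v=0$ by $\eta/2$. For small $\kappa$, the failure probability is at most $2e^{-k}$.

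If $|v|\le\kappa\sqrt m/\omega$, then $|g(\xi_i+v_i)-g(\xi_i)|\le\eta/4$ for all but $16\kappa^2m/\eta^2$ indices. For small $\kappa$ this number is at most $\tau m$. By (C.3), the matrix changes by at most $\eta/4+\eta/8$. ∎

**Lemma C.2 (ripples).** *Let $h\ge2$ be an integer and $\Omega\ge h$. Define*
$$e^{-W(x)}=\sum_{q\in\mathbb Z}e^{-|q|/h}e^{iq\Omega x/h},\qquad\nu_\Omega\propto e^{-W}\gamma_1 .$$
*Then $\nu_\Omega$ is symmetric and is the image of $\gamma_1$ under a $2\log(9h)$-flow. For $\xi\sim\nu_\Omega$ and integers $1\le q\le h$,*
$$\mathbb E\cos(q\Omega\xi/h)\ge\tfrac19,\qquad\mathbb EW''(\xi)\ge\tfrac1{24}\Omega^2,\qquad|W''|\le6\Omega^2,\qquad|W'''|\le6\Omega^3 .$$

*Proof.* The function $e^{-W}$ is a Poisson kernel with parameter $r=e^{-1/h}$. Since $(1+r)/(1-r)\le3h$, it lies in $[1/(3h),3h]$. The normalizing constant $\sum_qr^{|q|}e^{-q^2\Omega^2/(2h^2)}$ lies in $[1,3]$.

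The Fourier transform of $\gamma_1$ is positive. Keeping one term of the series therefore gives $\mathbb E\cos(q\Omega\xi/h)\ge r^q/3$ for all $q\ge1$. The Fourier series of the logarithm of the Poisson kernel gives
$$W''(x)=2(\Omega/h)^2\sum_{q\ge1}q\,r^q\cos(q\Omega x/h).$$
The four estimates follow from $\sum_{q\le h}qr^{2q}\ge e^{-2}h^2/2$, $\sum qr^q\le h^2$ and $\sum q^2r^q\le3h^3$.

It remains to construct the flow. With $B=9h$ we have $B^{-1}\le d\nu_\Omega/d\gamma_1\le B$. Let $T$ be the increasing transport from $\gamma_1$ to $\nu_\Omega$. Let $\mathsf G$ be the normal distribution function, and let $\mathcal I=\mathsf G'\circ\mathsf G^{-1}$, which is concave and nonnegative on $[0,1]$.

Put $u=\mathsf G(x)$ and $v=\mathsf G(Tx)$. Both $u/v$ and $(1-u)/(1-v)$ lie in $[B^{-1},B]$. Thus $u=B^{-1}v+(1-B^{-1})v'$ for some $v'\in[0,1]$, and concavity gives $\mathcal I(u)\ge\mathcal I(v)/B$. The same holds with $u$ and $v$ exchanged. Hence
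$$T'(x)=\frac{\mathcal I(u)}{\mathcal I(v)}\Big(\frac{d\nu_\Omega}{d\gamma_1}(Tx)\Big)^{-1}\in[B^{-2},B^2].$$
The maps $T_t(x)=\int_0^xT'(y)^t\,dy$ join the identity to $T$. Their velocity field vanishes at $0$ and has derivative $\log T'(x)$ at $T_t(x)$. ∎

**Lemma C.3 (conditional interpolant).** *Let $V(u,x)$ satisfy $\frac12\mathrm I\preceq\nabla_u^2V\preceq2\mathrm I$ on $\mathbb R^k$, with $\nabla_uV$ $K$-Lipschitz in $x$. There is a $C(1+K)$-flow in $(u,x)$ that fixes $x$ and, for each $x$, carries $\gamma_k$ to $\pi_x\propto e^{-V(\cdot,x)}$.*

*Proof.* Take independent $z\sim\gamma_k$ and $Y\sim\pi_x$, and set $I_\theta=z\cos\theta+Y\sin\theta$ for $\theta\in[0,\pi/2]$. The pair $(u,\zeta)=(I_\theta,\partial_\theta I_\theta)$ is a rotation of $(z,Y)$, so its density has potential
$$\Psi=\tfrac12|u\cos\theta-\zeta\sin\theta|^2+V(u\sin\theta+\zeta\cos\theta,x).$$
This is $\frac12$-strongly convex in $\zeta$. Its gradient $\nabla_\zeta\Psi$ is 2-Lipschitz in $u$ and $K$-Lipschitz in $x$.

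Suppose two $\frac12$-strongly convex potentials $\Psi_0,\Psi_1$ have gradients that differ by at most $\beta$. Along their linear interpolation, the derivative of $\mathbb E\langle e,\zeta\rangle$ for a unit vector $e$ is $-\operatorname{Cov}(\langle e,\zeta\rangle,\Psi_1-\Psi_0)$. By the Brascamp–Lieb inequality $\operatorname{Var}g\le2\,\mathbb E|\nabla g|^2$ [4], this is at most $2\beta$ in absolute value.

Hence the drift $\mathbb E[\partial_\theta I_\theta\mid I_\theta=u]$ is 4-Lipschitz in $u$ and $2K$-Lipschitz in $x$. It is continuous in $\theta$. The continuity equation with a Lipschitz drift has a unique solution, so the flow has the marginals of $I_\theta$ [1; 7, Proposition 2.2]. Rescale time to $[0,1]$. ∎

### C.2. Proof of Proposition 4.1

**Setup.** Round $h$ and $R$ up to powers of two. Let $\Omega$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, so that $\Omega\le(hR)^J$. If $\Omega\le h$, a diagonal contraction suffices.

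Otherwise put $m=\lfloor(n-k)/J\rfloor\ge C_*R^2k/8$, and then decrease $J$ until $(hR)^{J-1}<\Omega\le(hR)^J$. We use the first $k$ coordinates $w$ and $J$ blocks of size $m$. The remaining coordinates stay fixed.

Set $\Omega_j=\min((hR)^j,\Omega)$, so that $\sum_j\Omega_j^2\le3\Omega^2$ and $J\le\Omega$. The *frequencies of level $j$* are the powers of two in $[\Omega_j/h,\Omega_j]$. If $1$ and all the frequencies are listed in increasing order, consecutive ratios are at most $R$. There are at most $C\log\Omega$ pairs of a level and one of its frequencies.

Take $U$ from Lemma C.1, with a universal $\eta\le1/90$ fixed in Step 4. The constant $C_*$ is chosen last.

**Step 1: encoding.** Use Lemma C.2 to turn block $j$ into $\xi^j\sim\nu_{\Omega_j}^{\otimes m}$, and write $W_j$ for the corresponding function $W$. Then apply the shear $x^j=\xi^j+Uw$. The shift is $\sqrt J$-Lipschitz in $w$, so these two maps together form a $C\log(hJ)$-flow by (F2) and (F4).

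The pair $(w,x)$ now has density proportional to $e^{-V}$, where
$$V(w,x)=\tfrac12|w|^2+\sum_{j=1}^J\Big[\tfrac12|x^j-Uw|^2+\sum_{i=1}^mW_j\big((x^j-Uw)_i\big)\Big].$$
The map $\nabla_wV$ is globally $C\Omega^2$-Lipschitz in $(w,x)$. Put
$$\Gamma=1+J+\sum_j\mathbb EW_j''(\xi^j_1)\in[\Omega^2/24,\,C\Omega^2].$$

**Step 2: the good set.** Let $\mathcal G$ be the set of $(w,x)$ for which the following hold, with $\xi^j=x^j-Uw$.

- (a) $|w|\le6\sqrt k$ and $|\nabla_wV(w,x)|\le C\Omega\sqrt k$.
- (b) For each level $j$ and each of its frequencies $\omega$, we have $|U^\top\sin(\omega\xi^j)|\le6\sqrt k$, and (C.2) holds for $\xi^j$ and $g=\cos(\omega\,\cdot)$.
- (c) For each level $j$, (C.2) holds for $\xi^j$, $g=W_j''/(6\Omega_j^2)$ and $\omega=\Omega_j$.

The sines are centered by symmetry, so Hoeffding's lemma gives the hypothesis of (C.1) for $U^\top\sin(\omega\xi^j)$ with $\Lambda=1$. For $\nabla_wV$, apply (C.1) conditionally on $x$. Together with Lemma C.1, this gives
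$$\mathbb P(\mathcal G^c)\le C(\log\Omega)\,e^{-k}. \tag{C.4}$$
Let $\mathcal X$ be the projection of $\mathcal G$ to the $x$ variables. Both sets are closed.

**Step 3: decoding.** Put $\rho_0=240\sqrt k/\Omega$. We claim that
$$|w-w'|\le20\,|x-x'|+\rho_0\qquad\text{for all }(w,x),(w',x')\in\mathcal G. \tag{C.5}$$

Let $u=w-w'$. We may assume $\rho_0<|u|\le12\sqrt k$, so that $1<240\sqrt k/|u|<\Omega$. Some level $j$ then has a frequency $\omega$ with
$$240\sqrt k\le\omega|u|\le240R\sqrt k\le\kappa\sqrt m,$$
where the last inequality holds for large $C_*$.

The map $S(y)=\omega^{-1}U^\top\sin(\omega y)$ is 1-Lipschitz. By (b) and Lemma C.2,
$$\langle u,S(\xi^j+Uu)-S(\xi^j)\rangle=\int_0^1u^\top U^\top\operatorname{diag}\big(\cos\omega(\xi^j+tUu)\big)Uu\,dt\ge\tfrac1{10}|u|^2 .$$
Since $x^j-x'^j=\xi^j+Uu-\xi'^j$, it follows that
$$|x-x'|\ge|S(\xi^j+Uu)-S(\xi'^j)|\ge\tfrac1{10}|u|-12\sqrt k/\omega\ge\tfrac1{20}|u| .$$
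This proves (C.5).

Take a maximal $\rho_0$-separated subset of $\mathcal X$. For each of its points $x$, choose $\hat w(x)$ with $(\hat w(x),x)\in\mathcal G$. By (C.5), $\hat w$ is 21-Lipschitz on this subset. Kirszbraun's theorem extends it to $\mathbb R^{Jm}$ with the same constant. By maximality and (C.5),
$$|w-\hat w(x)|\le42\rho_0\qquad\text{on }\mathcal G. \tag{C.6}$$

Apply the shear $u=w-\hat w(x)$, which is a 21-flow. The resulting law is $\varrho(dx)\,\pi_x(du)$, where $\varrho$ is the law of $x$ and $\pi_x\propto e^{-V(\hat w(x)+u,x)}$.

**Step 4: a uniformly convex replacement.** Put $g(x)=\nabla_wV(\hat w(x),x)$ and
$$Q(u,x)=V(\hat w(x)+u,x)-V(\hat w(x),x)-\langle g(x),u\rangle-\tfrac\Gamma2|u|^2 .$$
Let $\rho=C'\sqrt k/\Omega\ge42\rho_0$, with a universal $C'$ fixed in Step 5. Let $\chi$ be a smooth radial cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its gradient and Hessian can be bounded independently of $k$. With $\psi(x)=(1-\operatorname{dist}(x,\mathcal X)/\rho)_+$, define
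$$\tilde V(u,x)=\langle g(x),u\rangle+\tfrac\Gamma2|u|^2+\psi(x)\,\chi(u/\rho)\,Q(u,x).$$

Suppose $\psi(x)>0$ and $|u|\le2\rho$. Choose $(w',x')\in\mathcal G$ with $|x-x'|<\rho$. By (C.6), $|\hat w(x)+u-w'|\le24\rho$. So each vector $x^j-U(\hat w(x)+u)$ is within $25\rho$ of $\xi'^j$. For large $C_*$ we have $25\rho\le\kappa\sqrt m/\Omega$, and (c) gives
$$\|\nabla_u^2Q(u,x)\|\le6\eta\sum_j\Omega_j^2\le144\,\eta\,\Gamma .$$
Since $Q$ and $\nabla_uQ$ vanish at $u=0$, the Hessian in $u$ of $\chi(u/\rho)Q$ has norm at most $C\eta\Gamma$, with $C$ independent of $\rho$. Fix $\eta$ so that this is at most $\Gamma/2$. Then, everywhere,
$$\tfrac12\Gamma\,\mathrm I\preceq\nabla_u^2\tilde V\preceq2\Gamma\,\mathrm I. \tag{C.7}$$

Globally, $g$ and $\nabla_uQ$ are $C\Gamma$-Lipschitz in $x$, and $|\nabla_uQ|\le C\Gamma|u|$. Also $Q(u,x)=\int_0^1\langle u,\nabla_uQ(tu,x)\rangle\,dt$. It follows that $\nabla_u[\chi(u/\rho)Q]$ is bounded by $C\Gamma\rho$ and is $C\Gamma$-Lipschitz in $x$. Since $\psi$ is $1/\rho$-Lipschitz,
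$$\nabla_u\tilde V\text{ is }C\Gamma\text{-Lipschitz in }x. \tag{C.8}$$

**Step 5: the error of the replacement.** Let $\tilde\pi_x\propto e^{-\tilde V(\cdot,x)}$, and take $x\in\mathcal X$. By (a) and (C.6), $|g(x)|\le C\Omega\sqrt k$. By (C.7) and (C.1), with $\tilde\pi_x$-probability at least $1-e^{-k}$,
$$|u|\le\frac2\Gamma\,\big|\nabla_u\tilde V(u,x)-g(x)\big|\le\frac2\Gamma\big(6\sqrt{2\Gamma k}+C\Omega\sqrt k\big)\le C\sqrt k/\Omega .$$
The last constant does not depend on $C'$, so we fix $C'$ to exceed it.

For $x\in\mathcal X$, the measures $\pi_x$ and $\tilde\pi_x$ are proportional on $\{|u|\le\rho\}$. Their distance is therefore at most $\pi_x(|u|>\rho)+\tilde\pi_x(|u|>\rho)$. Integrating in $x$ and using (C.6),
$$\mathrm{TV}\big(\varrho(dx)\pi_x(du),\ \varrho(dx)\tilde\pi_x(du)\big)\le2\,\mathbb P(\mathcal G^c)+e^{-k}. \tag{C.9}$$

**Step 6: conclusion.** In the variables $\sqrt\Gamma\,(u,x)$, (C.7) and (C.8) are the hypotheses of Lemma C.3 with $K\le C$. By (F1), the inverse of that flow gives a $C$-flow carrying $\varrho(dx)\tilde\pi_x(du)$ to $\mathsf N(0,\Gamma^{-1}\mathrm I_k)\otimes\varrho$. Finally, multiply $u$ by $\varepsilon\sqrt\Gamma\in[1/C,C]$.

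The composition of all these maps is a $C\log(hJ)$-flow. Its error is bounded by (C.4) and (C.9). ∎

## Appendix D. Proofs at Finite Resolution

### D.1. Proof of Proposition 4.2

The lower bound is Lemma A.1(1).

The Gaussian target is the case $F=\operatorname{diag}\big(\sqrt{\lambda_j-\lambda^\star}\big)$ of the general one. Let $M_0$ be a large universal constant.

**Few extra modes.** Suppose $M\le M_0$. We must show that the cost is at most $C(1+\ell^\star)$. For the Gaussian target this is (F3). For a general $F$ and $M\ge2$, contract the first $d$ coordinates by $\sqrt{\lambda^\star}$ and add $F(z)$, where $z$ is a second block of $d$ coordinates. This is an $(\ell^\star+1)$-flow with the required output. The same flow handles $\ell^\star\le1$ for every $M\ge2$. The construction for general $F$ needs the second block, so the last sentence of Proposition 4.2 is asserted only for $M\ge2$.

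**Many extra modes.** Now suppose $M>M_0$ and $\ell^\star>1$. Reserve $d$ coordinates $z$. Apply Proposition 4.1 to the other $n-d\ge n/2$ coordinates, with $k=d$ and $\varepsilon=e^{-\ell^\star}$. Then add $F(z)$, which is a 1-flow. The error is at most $C(1+\ell^\star)e^{-d}$. The parameters are chosen as follows.

- If $M\le(\ell^\star)^2$, take $R=2$, $J=\lfloor\min(\ell^\star,M/(8C_*))\rfloor$ and $h=e^{\ell^\star/J}$. The cost is at most $C(1+\ell^\star/M+\log\ell^\star)$. In this range $1+\log\ell^\star\le C\log(2+\ell^\star/\log2M)$.

- If $M>(\ell^\star)^2$, take $h=2$, $R=M^{1/8}$ and $J=\lceil\ell^\star/\log R\rceil\le2\sqrt M$. Then $C_*R^2J\le M/2$, and the cost is at most $C\log(2J)$. ∎

### D.2. Proof of Proposition 5.1

The lower bound is Lemma A.1(1) with $M=1$. For the upper bound, set $A=C''(1+\|\ell\|_2)$, with a large universal $C''\ge1$.

**Step 1: grouping the modes.** Let $k_i=2^i\lceil\sqrt d\rceil$. Partition $\{1,\dots,d\}$ into $G_0=\{j\le k_0\}$ and the nonempty sets $G_i=\{k_{i-1}<j\le k_i\}$. Put $t_i=\max_{G_i}\ell_j$ and $u_i=d/k_i>1/2$.

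For $i\ge1$, the group $G_{i-1}$ has at least $k_i/4$ elements, each with $\ell_j\ge t_i$. Also $k_0t_0^2\le2d$ and $d\le4u_0^2$. Therefore
$$\sum_ik_it_i^2\le2d+4d\|\ell\|_2^2,\qquad t_i\le2a\log(2eu_i). \tag{D.1}$$

Call a group *active* if $t_i\ge A$. For each active group set
$$h=e^A,\qquad R_i=\max\big(2,u_i^{1/4}/a\big),\qquad J_i=\big\lceil t_i/\log(hR_i)\big\rceil .$$
Then $J_i\le2t_i/A$. Since $\log u_i\le4\log R_i+4\log a$, (D.1) also gives $J_i\le9a^2$.

**Step 2: borrowing coordinates.** For each active group $i$ and each integer $1\le q\le t_i/A$, we need a separate block of $\lceil C_*R_i^2J_ik_i\rceil$ coordinates. By (D.1), these blocks and the active groups together contain at most
$$\frac C{A^2}\sum_ik_it_i^2R_i^2\le\frac C{A^2}\Big(\sum_ik_it_i^2+d\sum_iu_i^{-1/2}\log^2(2eu_i)\Big)\le\frac{Cd\,(1+\|\ell\|_2^2)}{A^2}$$
coordinates. The last sum is bounded because the $u_i>1/2$ form a geometric sequence. For large $C''$ the total is at most $d$. So the blocks can be chosen disjointly from the coordinates outside the active groups.

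On block $(i,q)$, apply Proposition 4.1 with parameters $k_i,J_i,h,R_i$ and $\varepsilon=e^{-Aq}$. Let $E$ be the product of these flows, extended by the identity. It is a $C(A+\log a)$-flow.

Let $\nu$ be the product of the ideal laws $\mathsf N(0,e^{-2Aq}\mathrm I_{k_i})\otimes\varrho_{i,q}$ on the blocks and of $\gamma_1$ on every other coordinate. There are at most $d$ blocks, and $k_i\ge\sqrt d$. Hence
$$\delta_0:=\mathrm{TV}(E_\#\gamma_d,\nu)\le Cd^2e^{-\sqrt d}.$$

**Step 3: the cyclic shift.** Put $q_j=\lfloor\ell_j/A\rfloor$. If $q_j\ge1$, then $j$ lies in an active group $G_i$. Let $w_0$ be the $j$th coordinate. For $1\le q\le q_j$, let $w_q$ be one of the $k_i$ extracted coordinates of block $(i,q)$. Since $|G_i|\le k_i$, different $j$ can use different coordinates.

Under $\nu$, the variables $w_q\sim\mathsf N(0,e^{-2Aq})$ are independent of one another and of all other coordinates. Simultaneously for all such $j$, apply
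$$(w_0,w_1,\dots,w_{q_j})\longmapsto\big(\pm w_{q_j},\ e^{-A}w_0,\ \dots,\ e^{-A}w_{q_j-1}\big).$$
Choose the sign to make the determinant positive. By (F2) and (F3), this map is a $(\pi+A)$-flow. It replaces the factor $\gamma_1$ of $\nu$ in coordinate $j$ by $\mathsf N(0,e^{-2Aq_j})$. It preserves every other factor and the product structure.

**Step 4: undoing the extraction.** Apply $E^{-1}$, which acts only on the blocks. The resulting law is within $2\delta_0$ of $\bigotimes_j\mathsf N(0,e^{-2Aq_j})$. Finally, multiply coordinate $j$ by $e^{Aq_j-\ell_j}\in(e^{-A},1]$.

The composition is a $C(A+\log a)$-flow whose output is within $2\delta_0$ of $\mu_\lambda$. ∎

### D.3. Proof of Proposition 5.2

Write $\langle\mathbf m\rangle=(1+4\pi^2|\mathbf m|^2)^{1/2}$. Use real Fourier coordinates that are orthonormal in $H^r$, and divide them by the common factor $N^{r-s_1}$, as (F1) permits. The standard deviations of the noise and of the data are then
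$$N^p\big(\langle\mathbf m\rangle/N\big)^{r-s_0}\qquad\text{and}\qquad\big(\langle\mathbf m\rangle/N\big)^{r-s_1}. \tag{D.2}$$
The $j$th smallest value of $\langle\mathbf m\rangle/N$ is comparable to $(j/d)^{1/D}$, with constants depending only on $D$. Bounded $N$ is covered by a diagonal flow, so we take $N$ large.

**Lower bound.** In the notation of Lemma A.1(2), up to bounded terms,
$$g_0=p\log N,\qquad g_1=0,\qquad t_0=\big(p+(s_0-r)_+\big)\log N,\qquad t_1=(s_1-r)_+\log N .$$
Since $(s_i-r)_+=(s_i\vee r)-r$, that lemma gives the lower bound.

**Upper bound.** Suppose $s_i<r$. Divide the corresponding profile in (D.2) by its maximum. The resulting spectrum satisfies $\ell_j\le a\log(ed/j)$ with $a=O(1)$. Hence $\|\ell\|_2=O(1)$, and $\ell^\star\le d^{1/4}$ for large $N$.

By Proposition 5.1 and (F1), an $O(1)$-flow connects this Gaussian to an isotropic one, in either direction, with error at most $Cd^2e^{-\sqrt d}$. Up to a bounded factor, the isotropic profile is (D.2) with $s_i$ replaced by $r$.

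We may therefore replace each $s_i$ by $s_i\vee r$ at bounded cost. The two new Gaussians are related by a diagonal map whose logarithmic entries are, up to sign,
$$p\log N+\big((s_0\vee r)-(s_1\vee r)\big)\log\big(N/\langle\mathbf m\rangle\big).$$
Since $-O(1)\le\log(N/\langle\mathbf m\rangle)\le\log N$, (F2) and (F3) complete the proof. ∎
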